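# The Query Complexity of Learning a Class with One-Sided Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact learning of a class $C$ inside an $n$-point set $X\subset\mathbb R^m$ with label and seed queries. We assume that $C$, but not necessarily its complement, has strong convex hull margin $\gamma$ under an unknown norm of distortion $\kappa$. Bressan et al. (2022) solve this problem with $O(\log n)$ label queries and $O(m\log\frac\kappa\gamma)$ seed queries. We determine how far this can be improved. For $\gamma\le 1/m$ and $n\ge\operatorname{poly}(m,\frac1\gamma,\log\kappa)$, the optimal number of queries is
$$\Theta\Big(\log n+m\log\frac1\gamma+m\,\frac{\log\log 2\kappa}{\log m}\Big),$$
and it is attained in polynomial time. Our lower bound also shows that cheap labels barely reduce the last term. If $\tau$ labels cost as much as one seed, the margin term is divided by $\log\tau$, whereas $\log\log\kappa$ only decreases by $\log\log\tau$. In particular, one-sided margin is strictly weaker than two-sided margin. In $\mathbb R^3$, with constant margin and $\operatorname{polylog}n$ labels, the former requires $\Omega(\log n/\log\log n)$ seeds and the latter $O(1)$.

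## 1 Introduction

Let $X$ be a known set of $n$ points in $\mathbb R^m$. An unknown class $C\subseteq X$ gives label $+1$ to its points and $-1$ to the others. The query $\mathrm{LABEL}(x)$ returns the label of $x$. The query $\mathrm{SEED}(U,y)$ returns an adversarially chosen point of $U\subseteq X$ with label $y$, or NIL if there is none. A seed query asks the annotator to search a whole set, so one would like to make few of them.

Bressan, Cesa-Bianchi, Lattanzi, Paudice and Thiessen [4] showed that margin assumptions make the number of seeds independent of $n$. If both $C$ and $X\setminus C$ have strong convex hull margin $\gamma$, then $O(m^2\log n)$ labels and $O(m\log\frac m\gamma)$ seeds suffice, whichever seminorms provide the margins.

When $C$ is a single cluster in an arbitrary background, only $C$ can be expected to have a margin. For this *one-sided* case, Theorem 3 of [4] uses $O(\log n)$ labels and $O(m\log\frac\kappa\gamma)$ seeds, where $\kappa$ measures how far the unknown norm is from the Euclidean one. The hard instances of [4] are Euclidean, so they leave a question open:

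> Does the number of seed queries have to grow with the distortion of the unknown norm, and if so, at what rate?

We show that it does, and we find the rate. Fix an exchange rate $\tau\ge2$, and let a run with $S$ seed queries and $L$ label queries have *cost* $S+L/\tau$. For $\tau=2$ this is the total number of queries, up to a factor of two. Call $(X,C)$ a *$(\gamma,\kappa)$-instance* if $C$ has one-sided margin $\gamma$ under some norm of distortion at most $\kappa$ (see Section 1.1). Our bounds are stated in terms of
$$\Psi=m\Big(1+\log_\tau\frac1\gamma+\log_m\log_\tau(\tau\kappa)\Big).$$

First, the dependence on $\kappa$ in [4] can be reduced exponentially.

**Theorem 1.** *Let $m\ge4$ and $\gamma\in(0,1]$. Given only $X$ and $\tau$, any $(\gamma,\kappa)$-instance can be learned in time $\operatorname{poly}(n+m)$ with $O(\log n)$ label queries plus further queries of expected cost $O(\Psi+m\log^*m)$. If $\tau/\gamma\ge\log m$, the latter cost is $O(\Psi)$.*

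Our main result is that it can be reduced no further, even if $\gamma$ and $\kappa$ are known and time is unbounded.

**Theorem 2.** *Let $m\ge4$, $\gamma\le\frac12$, $\kappa\ge m\tau^{17}$ and $n\ge\frac m\gamma\,\tau^{5\log\log_\tau\kappa}$. Suppose a randomized algorithm returns $C$ with probability at least $\frac12$ on every $(\gamma,\kappa)$-instance with at most $n$ points in $\mathbb R^m$. Then on one such instance its expected cost is $\Omega\big(\frac{\log n}\tau+\Psi\big)$.*

The two terms of $\Psi$ respond very differently to cheap labels. At $\tau=2^{\sqrt{\log\kappa}}$, for example, the margin term shrinks by a factor $\sqrt{\log\kappa}$, while the distortion term is only about halved. For the total number of queries we obtain a tight bound at every distortion.

**Corollary 3.** *Let $m\ge4$, $\gamma\le\frac1m$, $\kappa\ge1$ and $n\ge\frac m\gamma\log^5(2\kappa)$. The optimal expected number of queries for $(\gamma,\kappa)$-instances with at most $n$ points is*
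$$\Theta\Big(\log n+m\log\frac1\gamma+m\,\frac{\log\log2\kappa}{\log m}\Big).$$

Without a bound on $\kappa$, our construction separates one-sided from two-sided margin.

**Theorem 4.** *For all integers $b\ge8$ and $T\ge1$ there is a set of $n=(2b)^T$ points in $\mathbb R^3$ and a distribution over classes, each with one-sided margin $b^2-2$ under some norm, with the following property. Any algorithm that succeeds with probability at least $\frac12$ and makes at most $b$ label queries in expectation makes at least $\frac T{26}-2$ seed queries in expectation.*

With $\operatorname{polylog}n$ labels this gives $\Omega(\log n/\log\log n)$ seeds, against $O(1)$ for constant two-sided margin [4]. The method of [5] learns arbitrary halfspaces in $\mathbb R^3$ with $O(\log^2n)$ labels and $O(\log n/\log\log n)$ seeds. In this regime, a one-sided margin by itself therefore gives no advantage over linear separability.

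Finally, the bounds apply to inputs of bounded bit complexity. Without a margin, [4] use $O(m^3B)$ seeds for rational points of $B$ bits. A margin on one side makes the dependence on $B$ logarithmic.

**Theorem 5.** *Let $m\ge4$, let every point of $X\subset\mathbb Q^m$ be encoded in at most $B$ bits, and let $C$ have one-sided margin $\gamma\le1$ under any seminorm. Then $C$ can be learned with no label queries and $O\big(m\log\frac1\gamma+m\log_mB+m\log^*m\big)$ seed queries in expectation. If $B\ge cm$ for a universal constant $c$, then $\Omega(m\log_mB)$ queries are necessary.*

Two cases remain open. We do not know whether the term $m\log^*m$ is needed when $\tau/\gamma<\log m$. For general $\tau$, our lower bound does not cover $\kappa<m\tau^{17}$.

### 1.1 Preliminaries and notation

Logarithms without a base are binary, $\log^*$ is the iterated logarithm, and $\|\cdot\|$ is the Euclidean norm. Running times refer to the real-number model with unit-cost logarithms and exponentials. For a seminorm $\|\cdot\|_d$, we write $d$ for the induced distance and $\phi_d$ for the diameter. The Euclidean diameter is $\phi$. The *distortion* of a norm is $\sup\{\|u\|_d/\|v\|_d:\|u\|=\|v\|=1\}$.

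**Definition 6** ([4]). $C$ has *one-sided margin* $\gamma$ under $d$ if
$$d\big(\operatorname{conv}C,\operatorname{conv}(X\setminus C)\big)>\gamma\,\phi_d(C).$$

We mostly work with a dual description. A *$\gamma$-witness* for $C$ is an affine function $f(x)=\langle w,x\rangle+f(0)$ with $f(C)\subseteq[0,1]$ and $f>1+\gamma$ on $X\setminus C$. The following lemma is proved in Appendix A.

**Lemma 7.** *Let $\emptyset\ne C\ne X$.*

*(a) If $C$ has one-sided margin $\gamma$ under a seminorm, it has a $\gamma$-witness. If $(X,C)$ is a $(\gamma,\kappa)$-instance, the witness can be chosen with $\|w\|\phi(C)\le\kappa$.*

*(b) If $C$ has a $g$-witness with $\|w\|\phi(X)\le D$, then for every $\kappa\ge1$ the pair $(X,C)$ is a $(g\min\{1,\kappa/D\},\kappa)$-instance.*

## 2 Related work

Convex hull margin was introduced in [3]. Its strong and one-sided versions are due to [4]. We know of no earlier improvement on the one-sided bound of [4], and of no lower bound that involves the distortion.

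Seed queries are equivalent to the partial equivalence queries of Maass and Turán [13]. They can be simulated by a self-directed learner [9] with at most one mistake each. Ben-David, Eiron and Kushilevitz [1] gave classes of bounded VC dimension and unbounded self-directed complexity. Devulapalli and Hanneke [8] proved a self-directed lower bound of $4\lfloor m/3\rfloor$ for halfspaces. Kontonis, Ma and Tzamos [10] learn arbitrary halfspaces efficiently with $\operatorname{poly}(m)\log n$ region queries. Bshouty, Goldman, Hancock and Matar [5] studied how membership queries reduce the number of equivalence queries. Our third phase combines their rule with the cutting planes of [4].

A lower bound of $\Omega(m\log\frac1\gamma)$ for $\gamma\le m^{-3/2}/16$ is stated in [4, Section 4], but we cannot rely on it. Its instance consists of $m-1$ chains of length $\ell$, and $C$ contains a prefix of each chain. For $j=\ell,\dots,1$, one can request positive seeds among the $j$-th points of the unresolved chains until the answer is NIL. This learns $C$ with at most $m-1+\ell$ queries. At $\gamma=m^{-3/2}/16$ we have $\ell\le\sqrt{8m}$, so the total is $O(m)$, below the stated bound for large $m$. We therefore prove the margin term from scratch, which also recovers the stated order of growth for two classes. The same kind of sweep is the source of the factor $1/\log m$ in our distortion term.

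Our second phase greedily adds points of nearly maximal leverage, a standard method for enclosing ellipsoids and D-optimal design. The analyses we know need $O(m\log\log m)$ steps [12, 15]. Woodruff and Yasuda [16] give an online version with logarithmic dependence on a condition number. Our analysis compares two estimates of a determinant in a Gram–Schmidt basis, in the spirit of work on greedy reduced bases [2, 7].

## 3 Upper Bounds

This section proves Theorem 1. The algorithm finds the scale of $C$ roughly, encloses $C$ in an ellipsoid, and then learns a halfspace inside that ellipsoid.

### 3.1 The First Phase: Finding the Scale

Say that $C$ is *$(\gamma,A)$-bounded* if $0\in C$, $\phi(C)\le A$, and $C$ has a $\gamma$-witness with $\|w\|\le A$. The binary search in the next proof is taken from the BallSearch routine of [4].

**Lemma 8.** *On a $(\gamma,\kappa)$-instance with $\gamma\le1$, three seeds and $O(\log n)$ labels suffice either to learn $C$, or to translate and scale $X$ so that $C$ is $(\gamma,2\kappa/\gamma)$-bounded.*

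*Proof.* Two seeds detect the cases $C=\emptyset$ and $C=X$. Otherwise they provide a point of $C$, which we move to the origin. Sort $X$ by norm as $0=x_1,\dots,x_n$.

If $x_n\in C$, let $r=\|x_n\|$. If not, binary search finds $i$ with $x_i\in C$ and $x_{i+1}\notin C$. Then query $\mathrm{SEED}(\{x_{i+1},\dots,x_n\},+1)$. Let $r=\|x_i\|$ if the answer is NIL, and $r=\|x\|$ if the answer is $x$. If $r=0$ then $C=\{0\}$, so assume $r>0$.

In all three cases $r\le\phi(C)$, and in the first two $\phi(C)\le2r$. In the third, the witness of Lemma 7(a) gives
$$\gamma\le f(x_{i+1})-f(0)\le\|w\|r\le\kappa r/\phi(C).$$
After scaling to $r=1$, we have $1\le\phi(C)\le2\kappa/\gamma$ and $\|w\|\le\kappa$. ∎

### 3.2 The Second Phase: Rounding by Sweeps

For a positive definite matrix $\Sigma$ let $\ell_\Sigma(x)=\log(1+x^\top\Sigma^{-1}x)$. A pair $(\Sigma,\lambda)$ with $\lambda>0$ is *valid* if $\ell_\Sigma\le\lambda$ on $C$. The following routine lowers its threshold in small steps, so that every point the oracle returns nearly maximizes $\ell_\Sigma$ over $C$.

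> **Algorithm 1: Sweep$(\Sigma,\lambda)$**
>
> 1. Set $q\leftarrow\min\{4m,\lceil\lambda\rceil\}$ and $a\leftarrow\lambda$.
> 2. While $a>\lambda/q$ and fewer than $2m$ queries have returned a point:
>    - query $\mathrm{SEED}(\{x\in X:\ell_\Sigma(x)>a-\lambda/q\},+1)$;
>    - if the answer is NIL, set $a\leftarrow a-\lambda/q$;
>    - if the answer is $x$, set $\Sigma\leftarrow\Sigma+xx^\top$.
> 3. Return $(\Sigma,a)$.

**Lemma 9.** *Sweep makes at most $6m$ seed queries. If its input is valid, then its output $(\Sigma',\lambda')$ is valid and*
$$\lambda'\le\min\{\lambda,\;2\lambda/q+\log(2q)\}.$$

*Proof.* At most $2m$ queries return a point and at most $q$ return NIL. The pair $(\Sigma,a)$ stays valid, because updates of $\Sigma$ only decrease $\ell_\Sigma$, and $a$ decreases only after a NIL. The bound on $\lambda'$ is clear if the loop ends with $a\le\lambda/q$.

Otherwise the routine receives points $x_1,\dots,x_{2m}$. By a linear change of coordinates, assume that the initial matrix is $I$, and let $\Sigma_i=I+\sum_{j\le i}x_jx_j^\top$. Let $a_i$ be the value of $a$ when $x_i$ is received. The sequence $(a_i)$ is nonincreasing, takes at most $q$ values, and ends at $\lambda'$. The matrix determinant lemma gives
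$$\log\det\Sigma_{2m}=\sum_{i=1}^{2m}\ell_{\Sigma_{i-1}}(x_i)\ge\sum_{i=1}^{2m}a_i-\frac{2m\lambda}q.\tag{1}$$

Choose an orthonormal basis with $x_i\in\operatorname{span}(e_1,\dots,e_i)$ for all $i\le m$. Then $\Sigma_{i-1}$ is block diagonal and acts as the identity on $\operatorname{span}(e_i,\dots,e_m)$. Hence, for every $x\in C$ and $i\le m$,
$$\sum_{j\ge i}\langle x,e_j\rangle^2\le x^\top\Sigma_{i-1}^{-1}x\le2^{a_i}-1.\tag{2}$$

Split $\{1,\dots,m\}$ into at most $q$ intervals on which $a_i$ is constant. Let $G$ be one of them, with value $a_G$. Apply (2) at the first index of $G$ to each of $x_1,\dots,x_{2m}$. It follows that the diagonal entries of $\Sigma_{2m}$ indexed by $G$ sum to at most
$$|G|+2m(2^{a_G}-1)\le2m\,2^{a_G}.$$
By the AM–GM inequality, their product is at most $(2m\,2^{a_G}/|G|)^{|G|}$. Hadamard's inequality and the concavity of the logarithm now give
$$\log\det\Sigma_{2m}\le\sum_{i=1}^ma_i+\sum_G|G|\log\frac{2m}{|G|}\le\sum_{i=1}^ma_i+m\log(2q).\tag{3}$$
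Comparing (1) and (3), we get $m\lambda'\le\sum_{i>m}a_i\le2m\lambda/q+m\log(2q)$. ∎

With our choice of $q$, the lemma yields
$$\lambda'\le\frac\lambda{2m}+3+\log\min\{4m,\lceil\lambda\rceil\},\qquad\text{and}\qquad\lambda'\le3+\log\lceil\lambda\rceil\ \text{ if }\lambda\le4m.\tag{4}$$

### 3.3 The Third Phase: Cutting Planes with Cheap Labels

**Lemma 10.** *Let $Y$ be a set of at most $n$ points in the unit ball of $\mathbb R^{m+1}$, with labels $h:Y\to\{\pm1\}$. Suppose $h(x)\langle v,x\rangle\ge1$ on $Y$, where $\|v\|^2\le mW$ and $W\ge1$. Given a number $0<\varrho\le1/(1+\|v\|)$, with probability at least $1-\frac1n$ one can learn $h$ at cost $O(m(1+\log_\tau W))$ and in time $\operatorname{poly}(n,m,\tau,\log\frac1\varrho)$.*

*Proof.* Let $V$ be the cone of vectors $z$ with $h(x)\langle z,x\rangle>0$ for all points $x$ labeled so far. Let $\mu_\nu$ be the Gaussian measure $N(0,\nu^2I)$. The *share* of label $y$ at $x$ is $\mu_1\{z\in V:y\langle z,x\rangle>0\}/\mu_1(V)$.

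Put $\epsilon=1/(4\sqrt\tau)$. In each round, estimate all shares within $\epsilon$.

- If an unlabeled point has both estimates at least $2\epsilon$, query its label. This multiplies $\mu_1(V)$ by at most $1-\epsilon$.
- Otherwise, predict at each unlabeled point the label with the larger estimate, and check all predictions with two seeds. If they are right, stop. A counterexample multiplies $\mu_1(V)$ by at most $3\epsilon\le\tau^{-1/2}$.

After $L$ labels and $N$ counterexamples we thus have $\mu_1(V)\le e^{-P}$, where $P=\epsilon L+\frac N2\ln\tau$.

For a lower bound on $\mu_1(V)$, let $K$ be the intersection of the slabs $|\langle z,x\rangle|<1$ over the $L+N$ labeled points. Then $v+K\subseteq V$. Set $\nu=1/(4\tau)$. Since $V$ is a cone, $\mu_1(V)=\mu_{\sqrt W}(V)$. The symmetry of $K$, followed by a comparison of densities, gives
$$\mu_1(V)\ge e^{-\|v\|^2/(2W)}\mu_{\sqrt W}(K)\ge e^{-m/2}\big(\nu/\sqrt W\big)^{m+1}\mu_\nu(K).$$
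By Šidák's lemma [14], the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With Chebyshev's inequality, this gives
$$\mu_\nu(K)\ge(1-\nu^2)^{L+N}\ge e^{-2\nu^2(L+N)}\ge e^{-P/2}.$$
Therefore $P\le m+2(m+1)\ln(4\tau\sqrt W)$. The cost is at most $L/\tau+2N+2\le4P/\ln\tau+2$, as claimed.

It remains to estimate the shares. They are ratios of measures of cones, so they are unchanged if $\mu_1$ is replaced by the uniform distribution on the unit ball. The intersection of $V$ with that ball contains a ball of radius $\varrho$, and the ellipsoid method finds one of radius $\varrho/2$. We can then sample from the intersection within total variation distance $\epsilon/2$ in time $\operatorname{poly}(n,m,\tau,\log\frac1\varrho)$ [11]. There are at most $n+1$ rounds. By Hoeffding's inequality, $O(\tau\log n)$ samples per round make all estimates accurate with probability at least $1-\frac1n$. ∎

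### 3.4 Wrap-Up

Since $\gamma$ and $A$ are unknown, we double a budget parameter $t$.

> **Algorithm 2: OneSidedLearn$(X,\tau)$**
>
> If $\tau<n$, then for $t=1,2,4,\dots$ with $t\le n$:
>
> 1. Set $\lambda\leftarrow(2m)^t\log\tau$ and $\Sigma\leftarrow2^{-\lambda/2}I$.
> 2. Repeat $2t$ times: $(\Sigma,\lambda)\leftarrow\text{Sweep}(\Sigma,\lambda)$.
> 3. Map every $x\in X$ with $\ell_\Sigma(x)\le\lambda$ to $\hat x=(2^{-\lambda/2}\Sigma^{-1/2}x,\,1)/\sqrt2$. Predict $-1$ on the other points.
> 4. Run Lemma 10 on the points $\hat x$ with $\varrho=(m\tau)^{-t}$. Interrupt it if it exceeds cost $mt$ or its time bound.
> 5. If this produces a labeling of $X$, check it with two seeds and return it if it is correct.
>
> If nothing has been returned, query the label of every point.

**Theorem 11.** *Let $m\ge4$, $\gamma\le1$, $A\ge\tau$ and $\xi=\min\{\log^*m,\log_\tau\log m\}$. If $C$ is $(\gamma,A)$-bounded, then OneSidedLearn returns $C$ in time $\operatorname{poly}(n+m)$ at expected cost $O(mt_0)$, where*
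$$t_0=1+\log_\tau\tfrac1\gamma+\log_m\log_\tau A+\xi.$$

*Proof.* The output is always correct. If $\tau\ge n$ the cost is at most $1$. Otherwise the time is polynomial because $t,\tau\le n$. Iteration $t$ costs $O(mt)$, and the total cost is always $O(mn)$. It therefore suffices to show that, for a large constant $c$, an iteration with $t\ge ct_0$ returns with probability at least $1-\frac1n$.

In such an iteration $\lambda\ge6\log A$ initially, so $2^{\lambda/2}\ge2A^2$. Hence the initial pair is valid and satisfies $w^\top\Sigma w\le1$. By (4), after $t$ sweeps we have $\lambda\le\log\tau+2\log m+10$. One more sweep gives $\lambda=O(\log\tau+\log\log m)$.

If $\tau\ge m$, this is $O(\log\tau)$. If $\tau<m$, then $\lambda\le3\log m+10\le4m$, and by the second part of (4) a further $O(\log^*m)$ sweeps would give $\lambda=O(1)$. So whichever term attains the minimum in $\xi$, step 2 ends with $\lambda=O((1+\xi)\log\tau)$.

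By validity, step 3 discards no point of $C$, and $\|\hat x\|\le1$ for the points it keeps. Since $0\in C$, we have $|\langle w,x\rangle|\le1$ on $C$. The sweeps added at most $4mt$ points of $C$, so $w^\top\Sigma w\le1+4mt$. Let
$$v=\frac{2\sqrt2}\gamma\Big(-2^{\lambda/2}\Sigma^{1/2}w,\;1+\frac\gamma2-f(0)\Big).$$
Then $\langle v,\hat x\rangle=\frac2\gamma\big(1+\frac\gamma2-f(x)\big)$, which is at least $1$ on $C$ and at most $-1$ elsewhere. Moreover, $\|v\|^2\le mW$ for $W=64\,t\,2^\lambda/\gamma^2$.

We have $\log_\tau W=O(t_0+\log t)$. For $c$ large, $\varrho$ therefore meets the requirement of Lemma 10, and the cost bound of that lemma is below $mt$. ∎

Theorem 1 follows from Lemma 8 and Theorem 11 with $A=\tau\kappa/\gamma$. Indeed, $\log_m\log_\tau A\le\log_m\log_\tau(\tau\kappa)+\log_\tau\frac1\gamma$, and $\xi\le1+\log_\tau\frac1\gamma$ whenever $\tau/\gamma\ge\log m$.

## 4 Lower Bounds

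This section proves Theorem 2, Corollary 3 and Theorem 4.

Distortion $\kappa$ leaves room for about $\log\kappa$ scales, and locating $C$ among them is a binary search of depth $\log\log\kappa$. Ordinarily, label queries could carry out this search. To stop them we protect each comparison with a hidden key, much as a single positive point can be hidden on a circle [6]. The difficulty is that a seed could reveal all the keys at once. In our construction the oracle can almost always return a point that reveals few of them.

**Set-up.** Fix integers $b\ge8$ and $p,T\ge1$. A *word* $x=(s_1r_1,\dots,s_Tr_T)$ has $T$ *steps*. Step $t$ consists of a *key* $s_t\in\{0,\dots,b-1\}$ and a *digit* $r_t$. Each target is also a word, written $\omega=(\sigma_1\rho_1,\dots,\sigma_T\rho_T)$.

Let $\delta(x,\omega)$ be the first step at which $x$ and $\omega$ differ, with $\delta(\omega,\omega)=T$. The class $C_\omega$ contains $\omega$. For $x\ne\omega$ and $t=\delta(x,\omega)$, we use one of two rules.

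- In the **ordered family**, digits lie in $\{0,1\}$, and $x\in C_\omega$ if and only if $s_t=\sigma_t$ and $r_t<\rho_t$.
- In the **cyclic family**, digits lie in $\mathbb Z_3$, and $x\in C_\omega$ if and only if $s_t=\sigma_t$ and $r_t=\rho_t-1$.

For $\omega\ne\omega'$ we never have both $\omega\in C_{\omega'}$ and $\omega'\in C_\omega$. So distinct words define distinct classes, and any two words are separated by some class.

The *$p$-fold* family consists of $p$ disjoint copies of the set of words, with independent uniform targets $\omega^1,\dots,\omega^p$. Below, $S$ and $L$ count the seed and label queries of an algorithm that identifies the class with probability at least $\frac12$.

### 4.1 The Distortion Term

**Construction.** We first realize the ordered family with a large one-sided margin.

**Lemma 12.** *The $p$-fold ordered family can be realized on a set $X\subset\mathbb Z^{3p}$ so that each class has a $(b^2-2)$-witness with*
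$$\|w\|\phi(X)\le\sqrt p\,(2b)^{9\cdot3^T}.$$
*Every point has at most three nonzero coordinates, each at most $(2b)^{5\cdot3^T}$.*

*Proof.* Let $R=2b$ and $E_t=3^{T-t}$. The digits of a word determine its scale and the keys determine its direction:
$$\eta(x)=\sum_tr_tE_t,\qquad\alpha(x)=\sum_ts_tR^{3E_t},\qquad\psi(x)=R^{4\eta(x)}\big(1,\alpha(x),\alpha(x)^2\big).$$
Let $w_\omega=R^{-4\eta(\omega)}\big(1+\alpha(\omega)^2,\,-2\alpha(\omega),\,1\big)$. Writing $\Delta\eta=\eta(x)-\eta(\omega)$ and $\Delta\alpha=\alpha(x)-\alpha(\omega)$, we have
$$f:=\langle w_\omega,\psi(x)\rangle=R^{4\Delta\eta}\big(1+(\Delta\alpha)^2\big).$$

If $x=\omega$ then $f=1$. Otherwise let $t=\delta(x,\omega)$. In absolute value, the steps after $t$ contribute at most $(E_t-1)/2$ to $\Delta\eta$ and at most $(R-2)R^{E_t}$ to $\Delta\alpha$. There are three cases.

- If $s_t\ne\sigma_t$, then $|\Delta\alpha|\ge R^{3E_t}-R^{E_t+1}\ge R^{3E_t}/2$ and $4\Delta\eta\ge2-6E_t$. Hence $f\ge R^2/4=b^2$.
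- If $s_t=\sigma_t$ and $r_t>\rho_t$, then $\Delta\eta\ge1$. Hence $f\ge R^4$.
- If $s_t=\sigma_t$ and $r_t<\rho_t$, then $4\Delta\eta\le-2E_t-2$ and $1+(\Delta\alpha)^2\le R^{2E_t+2}$. Hence $0<f\le1$.

So $f$ is a $(b^2-2)$-witness for $C_\omega$. In particular, $\psi$ is injective.

With $M=3^T$ we have $0\le4\eta\le2M$ and $(\alpha+2)^2\le R^{2M+2}\le R^{3M}$. Thus $\|\psi(x)\|\le R^{5M}$ and $\|w_\omega\|\le R^{3M}$. Place copy $j$ in the $j$-th block of three coordinates and let $w=(w_{\omega^1},\dots,w_{\omega^p})$. Then $\langle w,\cdot\rangle$ is a witness, and $\|w\|\phi(X)\le2\sqrt p\,R^{8M}\le\sqrt p\,R^{9M}$. ∎

**Query bound.**

**Lemma 13.** *For the $p$-fold ordered family there is a seed oracle against which*
$$\mathbb E\big[S\log(6p)+3L/b\big]\ge\frac{pT}{10}-\frac12.$$

*Proof.* On $\mathrm{SEED}(U,y)$, the oracle takes the first copy $j$ in which $U$ has a word of label $y$. Among those words it returns one that minimizes $\delta(x,\omega^j)$, breaking ties lexicographically.

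We also give the algorithm extra information. At all times it knows the first $t_j$ steps of $\omega^j$, starting from $t_j=0$.

- After a seed answer $x$ in copy $j$, we reveal all steps up to $\delta(x,\omega^j)$.
- After $\mathrm{LABEL}(x)$ in copy $j$, let $t=\delta(x,\omega^j)$. We reveal all steps up to $t$ if $s_t=\sigma_t$, and up to $t-1$ otherwise.

The *outcome* of a query is its answer together with the newly revealed steps. Its *advance* $a$ is the number of those steps. We fix a history and a query, and count the possible outcomes.

*Label queries.* There is at most one outcome with $a=0$. Indeed, either the revealed steps already determine the label, or $a=0$ forces the next key of $x$ to be wrong and the label to be $-1$.

For each $a\ge1$ there are at most two outcomes, since the new steps equal those of $x$ except possibly in the last digit. These steps determine the answer. If the last digit differs, the rule of the family applies. If it agrees, the answer is $+1$ exactly when $t_j+a=T$.

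*Seed queries.* One outcome is NIL. In any other outcome, the copy $j$ and its revealed steps determine the returned word. So each copy has at most one outcome with $a=0$. We claim that it has at most $2b^a$ outcomes for each $a\ge1$.

Let $t=t_j+a$. Let $\beta=0$ if $y=+1$, and $\beta=1$ if $y=-1$. For $t_j<u<t$, we have $\rho_u=\beta$ if and only if $U$ contains a word of copy $j$ that agrees with $\omega^j$ before step $u$ and has step $u$ equal to $\sigma_u\beta$. To see this, note that if $\rho_u=\beta$ then the returned word is such a word. If $\rho_u\ne\beta$, such a word would have label $y$ and $\delta=u<t$, contradicting the oracle's choice.

By induction on $u$, the $a$ new keys thus determine all the new digits except the last. This proves the claim.

*Weights.* Let $\theta=2/(3b)$. Give an outcome of advance $a$ the weight $\theta^a/(1+2/b)$ if the query is a label query, and $\theta^a/(6p)$ if it is a seed query. The weights of the outcomes of any one query sum to at most $1$, because
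$$1+2\sum_{a\ge1}\theta^a=1+\frac4{3b-2}\le1+\frac2b,\qquad1+p\Big(1+2\sum_{a\ge1}(b\theta)^a\Big)=1+5p\le6p.$$

Fix the random bits of the algorithm and view it as a decision tree on outcomes. Weight each leaf by the product of the weights on its path. The leaf weights then sum to at most $1$.

Let $Z=S\log(6p)+3L/b$. The advances along a path add up to at most $pT$, and $\log(1+2/b)\le3/b$. So each leaf has weight at least $\theta^{pT}2^{-Z}$, and at most $2^z\theta^{-pT}$ leaves have $Z\le z$. Each leaf is correct for at most one of the $(2b)^{pT}$ targets. Hence
$$\Pr(\text{the output is correct and }Z\le z)\le2^z(3/4)^{pT}.$$
The same bound holds after averaging over the random bits. For $z=0.4\,pT-2$ it is at most $\frac14$. Therefore $\Pr(Z>z)\ge\frac14$, and $\mathbb E[Z]\ge z/4$. ∎

### 4.2 The Margin Term

The factor $\log(6p)$ in Lemma 13 reflects the learner's ability to sweep all copies at once. Cyclic digits prevent such a sweep, at the price of a margin that decays with $T$. The next two lemmas are proved in Appendix B.

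**Lemma 14.** *The $p$-fold cyclic family can be realized on a set $X\subset\mathbb R^{4p}$ so that each class has a $\frac12b^{-8(T-1)}$-witness with $\|w\|\phi(X)\le8\sqrt p\,b^4$.*

**Lemma 15.** *For the $p$-fold cyclic family with $b$ even, there is a seed oracle against which $\mathbb E[S+L/b]\ge pT/36$.*

### 4.3 Wrap-Up

*Proof of Theorem 2.* It suffices to give a separate distribution of instances for each part of the bound. Let $b=4\lceil\tau\rceil\le6\tau$, so that $2b\le\tau^5$ and $3b\le\tau^6$.

*The term $(\log n)/\tau$.* Take the points $3^1,\dots,3^n$ on a line, and let $C$ be a uniformly random nonempty proper prefix. It has Euclidean margin $1$. The oracle answers a seed query with the smallest point of $U$ if $y=+1$ and the largest if $y=-1$, provided that point has label $y$. Each query then has at most two outcomes. The probability of succeeding within $z$ queries is thus at most $2^z/(n-1)$. So $\Omega(\log n)$ queries are needed in expectation, each of cost at least $1/\tau$.

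*The term $m(1+\log_\tau\frac1\gamma)$.* Take the cyclic family with
$$p=\lfloor m/4\rfloor,\qquad T=1+\Big\lfloor\tfrac18\log_b\tfrac1{2\gamma}\Big\rfloor.$$
It has $p(3b)^T\le m\tau^6/\gamma\le n$ points. Since $8\sqrt p\,b^4\le m\tau^{17}\le\kappa$, Lemmas 14 and 7(b) show that all its members are $(\gamma,\kappa)$-instances. By Lemma 15 the expected cost is at least $pT/36$.

*The distortion term.* Take the ordered family with
$$p=\lfloor m/3\rfloor,\qquad T=\Big\lfloor\log_3\big(\tfrac1{90}\log_\tau\kappa\big)\Big\rfloor.$$
If $T<10$, the term is $O(m)$ and is covered by the previous case. Otherwise the family has at most $m\tau^{5T}\le n$ points, and
$$\sqrt p\,(2b)^{9\cdot3^T}\le\sqrt\kappa\,\tau^{45\cdot3^T}\le\kappa.$$
By Lemmas 12 and 7(b), its members are $(\gamma,\kappa)$-instances. Since $S\log(6p)+3L/b\le(S+L/\tau)\log(2m)$, Lemma 13 shows that the expected cost is at least
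$$\frac{pT}{20\log(2m)}=\Omega\big(m\log_m\log_\tau(\tau\kappa)\big).\qquad∎$$

*Proof of Corollary 3.* Set $\tau=2$. Theorem 1 gives the upper bound, and Theorem 2 gives the lower bound when $\kappa\ge2^{17}m$.

For smaller $\kappa$ the distortion term is $O(m)$, and the instance for the term $\log n$ is Euclidean. It remains to prove $\Omega(m\log\frac1\gamma)$ for $\kappa=1$. Take the cyclic family with $b=8$, $p=\lfloor m/4\rfloor$ and $T=\lfloor\frac1{48}\log\frac1\gamma\rfloor$. If $T=0$, then $m\le1/\gamma=O(1)$ and there is nothing to prove.

Otherwise the family has at most $m/\gamma$ points. By Lemmas 14 and 7(b), its Euclidean margin is at least $2^{-24T}/\sqrt p\ge\gamma$. Lemma 15 gives the bound. Since Lemma 14 controls $\phi(X)$, both classes have this margin. ∎

*Proof of Theorem 4.* Apply Lemmas 12, 7(b) and 13 with $p=1$. If $\mathbb E[L]\le b$, then $\mathbb E[S]\log6\ge\frac T{10}-\frac72$, so $\mathbb E[S]\ge\frac T{26}-2$. ∎

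## A Appendix for Section 1

### A.1 Proof of Lemma 7

(a) Let $\Delta=d(\operatorname{conv}C,\operatorname{conv}(X\setminus C))$. Scale $d$ so that $\phi_d(C)\le1$ and $\Delta>\gamma$. The open convex set $\{z:\|z\|_d<\Delta\}$ is disjoint from the convex set $\operatorname{conv}(X\setminus C)-\operatorname{conv}C$. Separating them gives a vector $w$ with $|\langle w,z\rangle|\le\|z\|_d$ for all $z$, and with $\langle w,x'-x\rangle\ge\Delta$ for all $x\in C$ and $x'\in X\setminus C$. Then
$$f(x)=1+\langle w,x\rangle-\max_{x'\in C}\langle w,x'\rangle$$
is a $\gamma$-witness. If $c\|z\|\le\|z\|_d\le c\kappa\|z\|$ for all $z$, then $\|w\|\le c\kappa$ and $\phi(C)\le1/c$.

(b) The norm $\|z\|_d=\max\{|\langle w,z\rangle|,\,\|w\|\|z\|/\kappa\}$ has distortion at most $\kappa$. Under this norm the two convex hulls are at distance greater than $g$, and $\phi_d(C)\le\max\{1,D/\kappa\}$. ∎

## B Appendix for Section 4

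### B.1 Proof of Lemma 14

Read a word as a string of $2T$ letters, alternating between keys and digits. Let $e(\vartheta)=(\cos2\pi\vartheta,\sin2\pi\vartheta)$. Give each letter $a$ two unit vectors $u_a,v_a$ and a number $z_a$:

- for a key $s$, let $u_s=v_s=e(s/b)$ and $z_s=\frac12$;
- for a digit $r$, let $u_r=e(r/3)$, $v_r=e(r/3-1/4)$ and $z_r=0$.

For letters of the same type, let $M(a,a')=z_a+z_{a'}-\langle u_a,v_{a'}\rangle$. Put $\epsilon=b^{-2}\le\frac1{64}$. Then $M(a,a)=0$, and
$$M(s,\sigma)=1-\cos\frac{2\pi(s-\sigma)}b\ge8\epsilon\quad(s\ne\sigma),\qquad M(r,\rho)=\pm\frac{\sqrt3}2\quad(r=\rho\pm1).$$

Define functions $u,v,z,c$ on strings. They vanish on the empty string, and
$$\begin{aligned}u(ax)&=u_a+\epsilon u(x),&z(ax)&=z_a+\epsilon\langle v_a,u(x)\rangle+\epsilon^2z(x),\\v(a\omega)&=v_a+\epsilon v(\omega),&c(a\omega)&=z_a+\epsilon\langle u_a,v(\omega)\rangle+\epsilon^2c(\omega).\end{aligned}$$
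Let $F(x,\omega)=z(x)+c(\omega)-\langle u(x),v(\omega)\rangle$. By induction, $\|u\|,\|v\|\le1.02$ and $|z|,|c|\le1$, so $|F|\le4$. Expanding the definitions gives
$$F(ax,a'\omega)=M(a,a')+\epsilon\langle v_a-v_{a'},u(x)\rangle+\epsilon\langle u_{a'}-u_a,v(\omega)\rangle+\epsilon^2F(x,\omega).$$
If $a=a'$, the right-hand side equals $\epsilon^2F(x,\omega)$. Otherwise it is within $5\epsilon$ of $M(a,a')$.

Hence $F(\omega,\omega)=0$. For $x\ne\omega$ and $t=\delta(x,\omega)$ we obtain:

- if $s_t\ne\sigma_t$, then $F(x,\omega)\ge3\epsilon^{4t-3}$;
- if $s_t=\sigma_t$ and $r_t=\rho_t\pm1$, then $\pm F(x,\omega)\in[\frac34\epsilon^{4t-2},\,\epsilon^{4t-2}]$.

So $f=1+F/\epsilon^2$ lies in $[0,1]$ on $C_\omega$ and is at least $1+\frac34\epsilon^{4(T-1)}$ elsewhere.

We have $f=\langle w_\omega,\psi(x)\rangle$ for
$$\psi(x)=(u(x),z(x),1)\in\mathbb R^4,\qquad w_\omega=\epsilon^{-2}\big(-v(\omega),\,1,\,c(\omega)+\epsilon^2\big).$$
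These vectors satisfy $\|\psi(x)\|\le2$ and $\|w_\omega\|\le2b^4$. Placing the $p$ copies in separate blocks of coordinates, as in Lemma 12, gives $\|w\|\phi(X)\le8\sqrt p\,b^4$. ∎

### B.2 Proof of Lemma 15

The oracle acts as a self-directed learner [9] that uncovers the target gradually. In each copy it keeps a revealed prefix of the target, and a list of keys excluded for the next step.

To *evaluate* a word $x$, it repeats the following until the label of $x$ follows from this information. It *tests* whether the key of $x$ at the first unrevealed step is correct.

- If it is, we call the test a *hit*, and the step is revealed.
- If it is not, the key is excluded. Once $b/2$ keys have been excluded, the step is revealed anyway, and we call this a *forfeit*.

A label query evaluates its word. A query $\mathrm{SEED}(U,y)$ evaluates the words of $U$ in a fixed order until one has label $y$.

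Conditioned on everything uncovered so far, the next key of each copy is uniform among the keys not excluded. All unrevealed digits are independent and uniform. So each test is a hit with probability between $1/b$ and $2/b$.

Let $N$, $H$ and $F$ be the numbers of tests, hits and forfeits. Then $F\le2N/b$ and $\mathbb E[H]\ge\mathbb E[N]/b$. Hence $\mathbb E[F]\le2\,\mathbb E[H]$.

A label query ends at its first miss, so its expected number of hits is at most $\sum_{i\ge1}(2/b)^i\le3/b$. In a seed query, each hit reveals a fresh digit. With probability at least $\frac13$, that digit gives the current word label $y$ and ends the query. So a seed query makes at most $3$ hits in expectation. The number $H+F$ of revealed steps therefore satisfies
$$\mathbb E[H+F]\le9\,\mathbb E[S+L/b].$$

If some step is unrevealed when the algorithm stops, its output is correct with conditional probability at most $\frac13$. Since it succeeds with probability at least $\frac12$, all $pT$ steps are revealed with probability at least $\frac14$. Thus $pT/4\le9\,\mathbb E[S+L/b]$. ∎

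## C Bounds for inputs with bounded bit complexity

We prove Theorem 5. As in [4], the encoding of a point lists the numerators and denominators of all its coordinates in binary, so $B\ge m$.

*Upper bound.* Two seeds handle the cases $C=\emptyset$ and $C=X$, and otherwise provide a point of $C$. By Lemma 7(a), for some $\gamma'\in(\gamma,2]$ the following linear system in the $m+1$ coefficients of $f$ is feasible:
$$0\le f(x)\le1\quad(x\in C),\qquad f(x)\ge1+\gamma'\quad(x\in X\setminus C).$$
Clear the denominators of $x$ in each row. The matrix then has integer entries of absolute value at most $2^B$, and the right-hand sides are at most $3\cdot2^B$.

A feasible system has a solution whose nonzero coordinates solve a nonsingular square subsystem with equality. By Cramer's rule, this gives a $\gamma$-witness with $\|w\|\le2^{O(mB)}$. Also $\phi(C)\le2^{B+1}$. After a translation, $C$ is therefore $(\gamma,2^{O(mB)})$-bounded. Apply Theorem 11 with $\tau=2$, replacing each $\mathrm{LABEL}(x)$ by $\mathrm{SEED}(\{x\},+1)$. Since $\log_m(mB)=O(\log_mB)$, the bound follows.

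*Lower bound.* Take the ordered family with $b=8$ and $p=\lfloor m/3\rfloor$. By Lemma 12, its classes have one-sided margin $62$ and its points need $O(m+3^T)$ bits. If $B\ge cm$ for a large enough constant $c$, we can choose $T=\log_3B-O(1)\ge10$. Lemma 13 then gives $\Omega(pT/\log m)=\Omega(m\log_mB)$ queries in expectation. ∎
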